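# Horizon: Approximating Push-Out Buffer Sharing with Logarithmically Many Predicted Bits per Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

Switches share one packet buffer across their ports, and most of them cannot push out a packet once it is stored. Credence showed that such a drop-tail buffer can imitate the push-out algorithm Longest Queue Drop (LQD) if an oracle predicts the fate of individual packets. How much knowledge of the future this requires was left open.

We answer this question independently of what the oracle predicts. Consider $N$ ports, a buffer of $B\ge25N$ packets and an exact view of the next $L\le B$ timeslots, and let $m=\min(N,B/L)$. We count correctly predicted bits per $B$ packets that LQD transmits. Our algorithm Horizon comes within a factor $1+\varepsilon$ of LQD's throughput using $\log_2m+O_\varepsilon(\log\log4m)$ bits, provided that $B/m\ge25/\varepsilon$. As $m\to\infty$ and then $\varepsilon\to0$, half as many bits are necessary. For a factor $R\ge2$ with $R\log R$ at most a small constant times $\log m$, the optimal number of bits is

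$$\Theta\!\left(\frac{\log m\cdot\log\log4R}{R^2\log R}\right).$$

Lookahead alone gives competitive ratio $\Theta(\log m/\log\log m)$ for $m\ge4$, so a constant ratio needs a window of $\Omega(B)$ timeslots. Coming within a factor $1.1$ of the offline optimum takes $\Omega(m)$ bits for large $m$. Our algorithms are deterministic, and our lower bounds also hold for randomized algorithms.

## 1 Introduction

When several ports compete for a shared buffer, the switch must decide which packets to lose. Push-out algorithms may revoke an earlier admission, and this is a real advantage: LQD is 2-competitive [3], and in fact 1.684-competitive [4, 7]. Drop-tail algorithms decide once, on arrival. The best published drop-tail algorithm, Harmonic, is $(\ln N+2)$-competitive, and every deterministic one has ratio $\Omega(\log N/\log\log N)$ [11]. Yet drop-tail is what switch hardware commonly offers.

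Addanki, Pacut and Schmid [1] proposed to bridge this gap with predictions. Their algorithm Credence asks an oracle whether LQD would eventually discard the arriving packet. This places an inference on the per-packet path. They ask which other prediction models could work, and suggest a short window of future arrivals. Behind this lies a more basic question: *how much must a drop-tail buffer know about the future in order to replace push-out?*

Our starting point is that, up to ties, LQD's future evictions are summarized by one nondecreasing timestamp, which we call its *horizon*. The horizon always lies at least $B$ transmissions ahead. We show that about $\log_2N$ bits per $B$ transmissions suffice to follow it, and that no prediction model saves asymptotically more than a factor of two. Table 1 gives the full picture.

| Algorithm | Throughput ratio | Bits per $B$ packets |
|---|---|---|
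| Harmonic [11] | $\ln N+2$ to OPT | $0$ |
| Credence [1], correct predictions | $1$ to LQD | $\Omega(B)$ |
| **Horizon** (Theorem 1) | $1+\varepsilon$ to LQD | $\log_2m+O_\varepsilon(\log\log4m)$ |
| **Any** (Theorem 2) | $1+\varepsilon$ to LQD, $\varepsilon\to0$ | at least $(\frac12-o(1))\log_2m$ |
| **Best possible** (Theorem 3) | $R$ to LQD | $\Theta\big(\frac{\log m\,\log\log4R}{R^2\log R}\big)$ |
| **Best possible** (Corollary 1) | $\Theta(\log m/\log\log m)$ to OPT | $0$ |
| **Any** (Theorem 4) | $1.1$ to OPT | $\Omega(m)$ |

*Table 1: OPT is the offline optimum. The new results assume $B\ge25N$ and are shown for large $m=\min(N,B/L)$. Theorem 1 needs $B/m\ge25/\varepsilon$. Theorem 3 needs $R\ge2$ and $R\log R\le c_1\log m$ for a constant $c_1$.*

We make three contributions:

- Horizon, a drop-tail algorithm that nearly matches LQD on every input. The leading term of its prediction cost does not depend on the accuracy $\varepsilon$, and is optimal within a factor of two as $\varepsilon\to0$.
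- The trade-off between predicted bits, lookahead and throughput, tight up to constant factors.
- An exponential gap between the information needed to approach LQD and that needed to approach the offline optimum.

## 2 Motivation

We first define a cost that applies to every prediction model (§2.1). We then discuss the two models proposed so far (§2.2) and the structure that allows a cheaper one (§2.3).

### 2.1 Predictions as a Resource

**Buffer model.** We use the model of [1, 3, 11]. A switch has $N$ FIFO output queues that share space for $B$ unit packets. In each slot, packets first arrive one by one, and then each nonempty queue sends one packet. Our upper bounds allow any number of arrivals per slot. Our lower bounds use at most $N$, as in [1]. For a finite arrival sequence $\sigma$, we write $\mathrm{ALG}(\sigma)$ for the number of packets that an algorithm sends.

**LQD.** LQD appends each arrival to its queue. If it then holds $B+1$ packets, it evicts the tail of a longest queue. Ties are broken by any fixed deterministic online rule. We use the known bound $\mathrm{OPT}\le2\,\mathrm{LQD}$ [3].

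**Lookahead.** In slot $t$, the algorithm sees all arrivals of slots before $t+L$, where $0\le L\le B$. The case $L=0$ is the usual online model. Throughout, $B\ge25N$, $\log$ has base two, and

$$\lambda=\max(L,B/N),\qquad m=B/\lambda .$$

**Predictions.** We use the advice tape model [5]. An oracle that knows $\sigma$ writes an infinite bit string, which the algorithm reads sequentially. Drop labels, arrival counts and thresholds can all be written on this tape. For a randomized algorithm, $\sigma$ is fixed in advance and the oracle may see the coins.

**Definition 1 (Prediction rate).** A drop-tail algorithm has *ratio $R$ to LQD* and *rate $\rho$* if, for a constant $c$ independent of $\sigma$,

$$\mathbb E[\mathrm{ALG}(\sigma)]\ge\frac{\mathrm{LQD}(\sigma)}R-c,\qquad \mathbb E[\text{bits read}]\le\rho\,\frac{\mathrm{LQD}(\sigma)}B+c .$$

We write $\rho^*(R)$ for the infimum of the rates that allow ratio $R$. Competitive ratios are defined in the same way against OPT.

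### 2.2 Drawbacks of Existing Prediction Models

**Drop labels are redundant.** During congestion, Credence may consult its oracle on almost every packet. But once LQD is going to evict a packet, it also evicts everything stored behind it.

**Short windows miss the relevant event.** A packet stored at position $h$ occupies the buffer for $h$ slots. Whether admitting it was a mistake depends on all of those slots, and $h$ can be as large as $B$.

### 2.3 The Horizon of LQD

Call the packets that LQD sends *survivors*. A packet at position $h$ in slot $t$ has *due time* $t+h$, which stays fixed as its queue drains. The *horizon* $d(t)$ is the smallest due time of a packet evicted in slot $t$ or later, and is $\infty$ if there is none. It is nondecreasing. Up to ties, a packet survives exactly when it is due before the horizon (Lemma 2, Appendix A).

■ ***Takeaway.*** *To follow LQD, a drop-tail buffer has to track one moving timestamp.*

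## 3 Buffer Sharing with Few Predictions

### 3.1 Overview

Horizon simulates LQD's queue lengths, as Credence does. It divides time into *ticks*, in each of which LQD sends a small fixed fraction of $B$ packets.

**One estimate per tick.** The required precision is proportional to the time that remains until the horizon when the tick ends. The costs of successive estimates telescope to about $\log m$ bits per $B$ transmissions.

**Parking when the horizon jumps.** After a jump within a tick, the stale estimate rejects packets that LQD keeps. We avoid paying to identify these packets. The oracle only says roughly how many were lost, and Horizon admits that many substitutes from the rejected packets. Repeated jumps move the horizon away geometrically, so the substitutes can be *parked* in a future interval where they displace little traffic.

### 3.2 Horizon

Algorithm 1 outlines the procedure. Appendix B specifies its parameters and messages.

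> **Algorithm 1: Horizon**
>
> *At the start of a group of ticks,* read its parking quotas.
>
> *At the start of tick $k$,* read a horizon estimate $\hat e_k$.
>
> *On the arrival of packet $p$:*
> 1. Update the simulation of LQD.
> 2. Add $p$ to a virtual schedule $M$ if $p$ is a survivor of position at most $\lambda$, or if it would be due in $M$ before $\hat e_k$.
> 3. If $M$ takes $p$, reserve its due time, unless that time lies in a parking interval.
> 4. If $M$ rejects $p$ and the quotas allow it, reserve a time in the group's parking interval.
> 5. If $p$ has a reservation, give it a color that no unexpired reservation uses. Accept $p$ if this is one of $B$ selected colors. Drop $p$ in all other cases.

### 3.3 Properties

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\lambda\ge25/\varepsilon$. Horizon is deterministic, sends at least $\mathrm{LQD}(\sigma)/(1+\varepsilon)-B$ packets, and has rate*

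$$\log m+O\!\left(\varepsilon^{-4}\log\frac{\log4m}{\varepsilon}\right).$$

The proof is in Appendix B. Its main step shows that parked packets fit, up to a small excess, into the space left by the packets they replace.

For larger ratios, the rate falls quadratically. Our second algorithm, Pools, splits the buffer among geometric classes of queue positions. If the classes fill up often, it already sends enough packets. If they fill up rarely, only a few moments need a prediction. One factor $r$ below comes from this dichotomy, and the other from consulting the oracle in only one of every $r$ periods.

**Lemma 1.** *For every integer $r\ge2$, Pools is deterministic and $304r$-competitive, with rate $O\big((1+\log_r2m)\log\log(4r)/r^2\big)$. It reads no bits if $r\ge1+\log_r2m$.*

Appendix C gives the algorithm and the proof.

### 3.4 Practicality

These results measure information. The upper bounds assume correct bits, and we do not show that those bits can be learned. The constants are not optimized, and the second term in Theorem 1 dominates at today's port counts. The lower bounds hold for every predictor, however accurate it is.

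## 4 Limits of All Prediction Models

The lower bounds are proved in Appendix D. The first shows that Horizon's leading term is optimal within a factor of two.

**Theorem 2.** *For every $\eta>0$ there are $\varepsilon>0$ and $m_0$ such that $\rho^*(1+\varepsilon)\ge(\frac12-\eta)\log m$ whenever $m\ge m_0$.*

In the proof, bursts at decreasing time scales precede two floods. To match LQD, an algorithm must recognize the last burst at almost every scale.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $R\ge2$. If $R\log R\le c_1\log m$, then*

$$\rho^*(R)=\Theta\!\left(\frac{\log m\cdot\log\log4R}{R^2\log R}\right).$$

*If $R\log R\ge c_2\log2m$, then a deterministic drop-tail algorithm is $R$-competitive without reading any bits.*

An algorithm without an oracle has rate zero. Theorem 3 therefore settles the worst-case value of the window model suggested in [1].

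**Corollary 1.** *For $m\ge4$, the optimal competitive ratio of drop-tail algorithms with lookahead $L$ and no other predictions is $\Theta(\log m/\log\log m)$, with or without randomization.*

In particular, for fixed $\delta>0$, an exact window of $B/N^\delta$ slots improves the optimal ratio by at most a constant factor.

Finally, one might train an oracle to imitate the offline optimum instead of LQD. This takes exponentially more information.

**Theorem 4.** *For $m\ge1000$, every $1.1$-competitive drop-tail algorithm has rate $\Omega(m)$.*

## 5 Related Work

Competitive analysis of shared buffers began with [3], and the bounds for LQD were improved in [4, 7]. Kesselman and Mansour [11] introduced Harmonic and the drop-tail lower bound. We build on their ideas of budgeting the buffer by queue length and of sending bursts at many scales. Our per-port deficit accounting is related to the simplified analysis of Harmonic in [2]. Simulating LQD, and replacing a push-out by an earlier drop, are ideas from Credence [1]. Occamy [13] instead adds preemption to the hardware.

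Advice complexity is surveyed in [6]. The closest work in that area is by Dorrigiv, He and Zeh [8], who study the advice needed to manage a single queue with packet values. We use the standard device of guessing the advice; Mikkelsen [12] develops general lower bounds for repeated instances. Im et al. [10] treat the number of predictions as a resource in caching. Lookahead in stochastic single-queue admission control is studied in [14, 15].

## 6 Future Research Directions

**The leading constant.** Theorems 1 and 2 leave it between $\frac12$ and $1$. Theorem 3 also leaves open how the rate reaches zero within a constant-factor range of $R$.

**Learning the horizon.** It remains to test whether a few horizon estimates per buffer are easier to learn than per-packet labels.

## 7 Conclusion

With enough buffer per port, about $\log N$ correct bits per $B$ transmitted packets let a drop-tail switch approach LQD. Asymptotically, half of that is necessary. Tolerating a larger throughput loss lowers this cost roughly quadratically, whereas a short view of future arrivals barely changes it.

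## References

[1] V. Addanki, M. Pacut, S. Schmid. Credence: Augmenting datacenter switch buffer sharing with ML predictions. NSDI 2024. arXiv:2401.02801.

[2] V. Addanki, J. Dallot, L. Kellerhals, M. Pacut, S. Schmid. The Harmonic policy for online buffer sharing is $(2+\ln n)$-competitive: A simple proof. arXiv:2511.06514.

[3] W. Aiello, A. Kesselman, Y. Mansour. Competitive buffer management for shared-memory switches. ACM Trans. Algorithms 5(1), 2008. Conference version by E. Hahne, A. Kesselman, Y. Mansour, SPAA 2001.

[4] A. Antoniadis, M. Englert, N. Matsakis, P. Veselý. Breaking the barrier of 2 for the competitiveness of Longest Queue Drop. ACM Trans. Algorithms 20(4), 2024.

[5] H.-J. Böckenhauer, D. Komm, R. Královič, R. Královič, T. Mömke. On the advice complexity of online problems. ISAAC 2009.

[6] J. Boyar, L. Favrholdt, C. Kudahl, K. Larsen, J. Mikkelsen. Online algorithms with advice: A survey. SIGACT News 47(3), 2016.

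[7] A. Davydow, S. Nikolenko. New bounds on the competitive ratio of Longest Queue Drop. arXiv:2609.19157.

[8] R. Dorrigiv, M. He, N. Zeh. On the advice complexity of buffer management. ISAAC 2012.

[9] P. Elias. Universal codeword sets and representations of the integers. IEEE Trans. Inf. Theory 21(2), 1975.

[10] S. Im, R. Kumar, A. Petety, M. Purohit. Parsimonious learning-augmented caching. ICML 2022.

[11] A. Kesselman, Y. Mansour. Harmonic buffer management policy for shared memory switches. Theor. Comput. Sci. 324, 2004.

[12] J. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. ICALP 2016.

[13] D. Shan et al. Occamy: A preemptive buffer management for on-chip shared-memory switches. arXiv:2501.13570.

[14] J. Spencer, M. Sudan, K. Xu. Queuing with future information. arXiv:1211.0618.

[15] K. Xu. Necessity of future information in admission control. arXiv:1506.04263.

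## Appendix A: Model and Definitions

A *schedule* is a set of packets, accepted on arrival and served in FIFO order.

**Busy time.** In Appendices A–C we delete the slots in which LQD sends nothing. They contain no arrivals. The remaining slots are numbered $0,\dots,T-1$, and due times, the horizon and all virtual queues refer to this numbering. A schedule that fits the buffer in busy time also fits it in real time, since the deleted slots only add departures.

**Survivors.** Let $S$ be the set of survivors. Evictions remove tails, so the survivors always form a prefix of each LQD queue. Hence $S$ is a schedule that fits the buffer and has the same due times as under LQD. For $p\in S$, let $h(p)$ be its position on arrival. We call $p$ *short* if $h(p)\le\lambda$.

**Clocks.** For $\Delta>0$, let $t_k$ be the least $t\le T$ such that LQD sends at least $k\Delta$ packets before slot $t$. If there is none, let $t_k=T$. Period $k$ of the *$\Delta$-clock* consists of the slots in $[t_k,t_{k+1})$ and may be empty. The clock can be computed online. Within a period, fewer than $\Delta$ packets are sent before the last slot. In particular, $t-t_k<\Delta$ for every slot $t$ of period $k$.

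**Lemma 2.**

*(a) A survivor that arrives in slot $t$ is due by $d(t)$.*

*(b) If a non-survivor arrives in slot $t$ and finds $q$ survivors in its queue, then $t+q+1\ge d(t)$.*

*(c) Suppose $d(t)<\infty$, and let $s$ be the last slot with $d(s)=d(t)$. After the arrivals of slot $s$, LQD holds $B$ survivors, all due by $d(t)$.*

*(d) Short survivors can be recognized on arrival without the oracle.*

*Proof.* Suppose $d(t)<\infty$ and take $s$ as in (c). A packet of due time $d(t)>s$ is evicted in slot $s$. Just afterwards, LQD holds $B$ packets, all due by $d(t)$. This remains true through the arrivals of slot $s$, since an arrival that is due later is evicted at once. As $d(s+1)>d(t)$, none of the final $B$ packets is ever evicted. This proves (c). A survivor from slot $t$ that is due after $d(t)$ would be among them, which proves (a).

For (b), just after the arrival is appended, position $q+1$ holds a non-survivor. That packet has due time $t+q+1$ and is evicted in slot $t$ or later.

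For (d), an evicted packet has position at least $(B+1)/N$, so a packet of position at most $B/N$ survives. A packet of position at most $L$ is sent or evicted within the visible window, so simulation reveals its fate. ∎

**Debts.** Fix a schedule $A$. The *deficit* of a port is $\max(q_S-q_A,0)$, where $q_S$ and $q_A$ are its queue lengths under $S$ and $A$. The deficit increases, by one, only on the arrival of some $p\in S\setminus A$. We then record $p$ as a *debt*. Whenever the deficit decreases, we remove the port's oldest debt.

A debt is *lost* if it is removed in a departure phase. This happens exactly when $S$ sends at that port and $A$ does not. Let $q_A(p)$ be the length of the queue that $p$ finds in $A$. A survivor $p$ is *$\beta$-bad* if $p\notin A$ and $q_A(p)<\beta h(p)$.

**Lemma 3.** *Let $0<\beta\le1$, and let $x$ be the number of lost debts that are $\beta$-bad. Then $|A|\ge\beta(|S|-x)$. In particular, at most $|A|/\beta$ survivors are not $\beta$-bad.*

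*Proof.* Cut the history of each port at the arrivals of its debts that are not bad. Consider the piece that starts with $p$. The deficit at its start is $h(p)-q_A(p)\le(1/\beta-1)q_A(p)$. This bounds the number of non-bad debts lost in the piece. If any is lost, then $A$ has emptied its queue, so it has sent at least $q_A(p)$ packets in the piece.

Thus at most $(1/\beta-1)|A|$ non-bad debts are lost in total. The claim follows because $|S|-|A|$ is at most the number of lost debts. ∎

**Reservations.** A *reservation schedule* gives each of its packets an integer due time greater than its arrival slot. Due times at the same port are distinct. A packet is *present* from its arrival slot up to, but excluding, its due time. The *load* is the largest number of packets present in one slot.

**Lemma 4.** *A reservation schedule of load at most $B'$, for an integer $B'\ge B$, contains a schedule that fits a buffer of size $B$ and keeps at least a fraction $B/B'$ of its packets. If admissions and expirations are known online, this schedule can be selected online with $\lceil\log B'\rceil$ bits in total.*

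*Proof.* Give each packet, on arrival, a color in $\mathbb Z_{B'}$ that no other present packet has. By averaging, some cyclic interval of $B$ colors contains a fraction $B/B'$ of the packets. The oracle names it, and we accept those packets.

At most one reservation expires per port and slot, while a nonempty FIFO queue always sends. By induction, each FIFO queue is no longer than the number of accepted packets present at its port. These total at most $B$. ∎

## Appendix B: Analysis of Horizon

We prove Theorem 1. Set

$$C=\lceil24/\varepsilon\rceil,\qquad\gamma=1/C,\qquad K=C^4,\qquad\Delta=B/K .$$

Then $\gamma\lambda\ge1$. *Ticks* are the periods of the $\Delta$-clock. Define

$$e_k=\min\big(d(t_k),\,t_k+2B\big),\qquad u_k=e_k-t_{k+1}+\lambda .$$

The sequence $e_k$ is nondecreasing. A survivor that arrives in tick $k$ is a *frontier packet* if it is due after $e_k$.

**Lemma 5.** *We have $t_{k+K}\le e_k$. The survivors that arrive in tick $k$ are due by $e_{k+1}$, and fewer than $\Delta$ of them are frontier packets.*

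*Proof.* The first claim is trivial if $e_k\ge T$. Otherwise LQD sends at least $B=K\Delta$ packets in $[t_k,e_k)$. This follows from Lemma 2(c) if $e_k=d(t_k)$, and otherwise from the fact that every slot is busy.

A survivor arriving in slot $t$ of tick $k$ is due by $\min(d(t),t+B)\le e_{k+1}$. If it is a frontier packet, then $t+B\le t_k+2B$ forces $e_k=d(t_k)<d(t)$. So it arrives after the slot $s\ge t_k$ given by Lemma 2(c), in which $S$ fills the buffer. The survivors arriving in slots $s+1,\dots,t_{k+1}-1$ are no more numerous than the packets sent in slots $s,\dots,t_{k+1}-2$. There are fewer than $\Delta$ of those. ∎

In particular, $\lambda\le u_k\le2B+\lambda$ and $\gamma u_k\ge1$.

### B.1 The estimates

At the start of tick $k$, the oracle sends

$$i_k=\lfloor\log(u_k/\lambda)\rfloor,\qquad z_k=\left\lfloor\frac{e_k-t_k}{\gamma\lambda2^{i_k}}\right\rfloor .$$

The algorithm sets $\hat e_k=t_k+z_k\gamma\lambda2^{i_k}$, so that $e_k-\gamma u_k\le\hat e_k\le e_k$.

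An integer $z\ge0$ has a prefix-free code of length $\log(1+z)+O(\log\log(4+z))$ [9]. Let $\Lambda=\log(C\log4m)$. Since $z_k\le2C(e_k-t_k+\lambda)/u_k$, the message has length at most

$$\log\frac{e_k-t_k+\lambda}{e_k-t_{k+1}+\lambda}+O(\Lambda).$$

Consider $K$ consecutive ticks starting with tick $j$. The fraction is nonincreasing in $e_k$, and $e_k\ge e_j\ge t_{j+K}$. We may therefore replace each $e_k$ by $e_j$. The sum then telescopes to at most $\log(2m+1)+O(K\Lambda)$. At most $|S|/B+1$ such blocks of ticks are read, which gives the claimed rate.

### B.2 The main schedule

In tick $k$, the virtual schedule $M$ accepts a packet if it is a short survivor, or if its due time in $M$ would be less than $\hat e_k$.

Every queue of $M$ is at most as long as the same queue of $S$. This could only fail when $M$ accepts a non-survivor in some slot $t$. In that case Lemma 2(b) gives $t+q_M+1\le d(t)-1\le t+q_S$, so it does not fail. It follows that every packet $M$ accepts in tick $k$ is due by $e_{k+1}$.

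Debts now refer to $A=M$. Call tick $k$ *steep* if $e_{k+1}-e_k>\gamma u_k$. For a steep tick, let $F_k<\Delta$ be the number of its frontier packets that become lost debts. For other ticks, let $F_k=0$.

Consider a debt that arrives in slot $t$ of tick $k$, has position $h$ in $S$, and finds $q$ packets in $M$. Then $q<h$ and $\lambda<h$. Since $M$ rejects it,

$$t+q+1\ge e_k-\gamma u_k. \tag{1}$$

As $t+1\le t_{k+1}$, we get $q\ge(1-\gamma)u_k-\lambda$, and hence $u_k\le2h/(1-\gamma)$.

Unless the debt is a frontier packet of a steep tick, we also have $t+h\le e_k+\gamma u_k$. In that case (1) gives $h-q\le3\gamma u_k\le7\gamma h$, so the debt is not $(1-7\gamma)$-bad. Lemma 3 yields

$$|M|\ge(1-7\gamma)\Big(|S|-\sum_kF_k\Big). \tag{2}$$

### B.3 Parking

Partition the ticks into *groups* of $C^3$ consecutive ticks. A group with at most $C^2$ steep ticks parks nothing. Consider any other group, with ticks $a,\dots,b-1$. Let $c$ be the steep tick that is followed by exactly $C^2$ steep ticks in the group.

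Let $G$ be the least power of two that is at least $e_{c+1}-e_a$. Then

$$G\ge e_{c+1}-e_c>\gamma u_c.$$

By Lemma 5, $u_k\ge e_k-e_a$ throughout the group. So each steep tick multiplies $e_k-e_a$ by at least $1+\gamma$. Since $(1+\gamma)^{C^2}\ge2^C$,

$$e_b-e_c\ge(2^C-1)G/2\ge2(C+4)G. \tag{3}$$

**The interval.** The $C$ intervals $(\hat e_c+jG,\ \hat e_c+(j+1)G]$, for $j=2,\dots,C+1$, are disjoint and contain $G$ integers each. They lie in

$$\big(e_{c+1},\ e_c+(C+2)G\big]\subseteq(e_a,e_b].$$

The group's *parking interval* $J$ is the one in which the fewest packets of $M$ are due. The ranges $(e_a,e_b]$ of different groups are disjoint. Hence at most $\gamma|M|$ packets of $M$ are due in parking intervals.

**The quotas.** Let $F=\sum_{k=a}^cF_k$ and $P=\lceil\Delta\lfloor F/\Delta\rfloor\rceil$. Then $F-\Delta<P\le F\le\gamma B$.

During ticks $a,\dots,c$, the algorithm parks every packet that $M$ rejects, subject to limits of $P$ packets in total and $G$ per port. The $i$-th packet parked at a port receives the $i$-th integer of $J$ as its due time.

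Exactly $P$ packets are parked. Indeed, $M$ rejects all the $F$ counted packets. At each port they have distinct due times under $S$ in $(e_a,e_{c+1}]$, so there are at most $G$ of them per port.

**The message.** At the start of a group, the oracle says whether it parks. If so, it sends $c-a$, $\lfloor F/\Delta\rfloor$, the index $j$, and $G$. Since $G$ is a power of two between $\gamma\lambda$ and $4B$, this takes $O(\Lambda)$ bits, within the claimed rate.

Let $A^*$ consist of the parked packets and the packets of $M$ that are due outside all parking intervals. It is a reservation schedule. It can also be computed online: $J$ is known from tick $c$ on, and no packet that $M$ accepts up to tick $c$ is due in $J$.

### B.4 Load and throughput

**Lemma 6.** *The load of $A^*$ is at most $(1+2\gamma)B$.*

*Proof.* Fix a slot $t$, after its arrivals. If no parked packet is present, the load is at most $B$. Otherwise take the earliest group with a parked packet present, and use the notation of B.3 for it. Then $t<e_c+(C+2)G$.

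Consider a debt counted by $F_k$ for some $k\ge b$. It is lost, so it is removed in a slot in which its queue in $M$ is empty. By (1), that slot is at least $e_k-2\gamma u_k$. Using $u_k\le e_k-e_c+u_c$ and (3),

$$e_k-2\gamma u_k\ \ge\ e_c+(1-2\gamma)(e_k-e_c)-2G\ \ge\ e_c+(C+2)G\ >\ t .$$

So for every group strictly between this group and the current one, all its $F\ge P$ counted debts are outstanding in slot $t$.

No queue of $M$ is longer than that of $S$. Therefore the occupancy of $M$ plus the number of outstanding debts equals the occupancy of $S$, which is at most $B$. This covers $M$ and the parked packets of the intermediate groups. The earliest group and the current group each add at most $\gamma B$. ∎

*Proof of Theorem 1.* In each group, the number of parked packets falls short of the group's sum of $F_k$ by at most $(C^2+1)\Delta$. At most $|S|/(C^3\Delta)+1$ groups are nonempty. With (2),

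$$|A^*|\ge(1-\gamma)|M|+\sum_kF_k-2\gamma|S|-B\ge(1-10\gamma)|S|-B .$$

Lemmas 4 and 6 give an online drop-tail schedule with at least $(1-12\gamma)|S|-B\ge|S|/(1+\varepsilon)-B$ packets. The rate was bounded in B.1 and B.3. ∎

## Appendix C: Pools

We first build an algorithm that uses a buffer of size $3B$ and sends at least $|S|/(38r)$ packets. The construction needs only $\lambda\ge2$. We rescale at the end.

The algorithm maintains three virtual schedules $A_1,A_2,A_3$, each of occupancy at most $B$. It accepts a packet exactly when the maximum of the three virtual queue lengths at its port increases. Its own queue then always equals this maximum. So it stores at most $3B$ packets and sends at least $\max_i|A_i|$.

Let $h_j=\lfloor\lambda/2\rfloor r^j$, and let $D$ be the least positive integer with $2h_D\ge B$. Then $D\le1+\log_r2m$. Put $Q=\lfloor B/D\rfloor\ge B/(2D)$. Every survivor that is not short has a unique *level* $j\in\{0,\dots,D-1\}$, defined by $2h_j<h(p)\le2h_{j+1}$.

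**Schedule $A_1$** consists of the short survivors.

**Schedule $A_2$** has pools $0,\dots,D-1$, each of capacity $Q$. A packet that finds a queue of length $q$ enters the first non-full pool $j$ with $q<h_j$. If there is none, it is rejected.

At each rejection, every full pool without a running alarm starts an *alarm*. An alarm of pool $j$ that starts in slot $t$ runs during $[t,t+h_j)$ and has *end* $t+h_j$. The $Q$ packets in the pool at its start are all sent while it runs. So there are at most $|A_2|/Q$ alarms.

A survivor of level $j$ is *hard* if $A_2$ rejects it at a queue length below $h_j$. Pool $j$ is then full, so one of its alarms is running. Survivors that are neither short nor hard are not $\frac1{2r}$-bad for $A_2$. By Lemma 3, they number at most $2r|A_2|$.

**Epochs** are the periods of the $4B$-clock. A survivor that arrives in epoch $k$ is *internal* if it is due by $t_{k+1}$. Each epoch has fewer than $5B$ internal survivors. Every other survivor is present at one of at most $|S|/(4B)$ epoch boundaries. So at most $|S|/4$ survivors are not internal.

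Let $w_k$ count the alarms that start in epoch $k$ or have their end in $(t_k,t_{k+1}]$. The epoch is *calm* if $w_k<D/r$. Since $\sum_kw_k\le2|A_2|/Q$, at most $4r|A_2|/B$ epochs are not calm. They contain at most $20r|A_2|$ internal survivors.

Let $Y_k$ count the hard internal survivors of epoch $k$. We have shown

$$\tfrac34|S|\le|A_1|+22r|A_2|+\sum_{k\text{ calm}}Y_k. \tag{4}$$

Consider a hard internal survivor of level $j$ and position $h$ that arrives in slot $t$ of epoch $k$. The running alarm of pool $j$ has an end $z\in(t,t+h_j]$, and

$$t_{k+1}-z\ge h-h_j>h/2>h_j. \tag{5}$$

So $w_k$ counts this alarm. If $r\ge D$, calm epochs have $w_k=0$ and hence $Y_k=0$. In that case we take $A_3=\emptyset$ and read nothing.

**Schedule $A_3$** is used when $r<D$. The oracle first names the residue modulo $r$ whose calm epochs have the largest sum of $Y_k$. In each epoch of that residue, one bit says whether the epoch is calm. Schedule $A_3$ is active only in these calm epochs.

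At the start of an active epoch, the oracle sends, in unary, the number of running alarms that end by $t_{k+1}$. This identifies them, since they are the ones that end first. It sends a symbol for each of them, and one more whenever an alarm starts in the epoch. For an alarm of pool $j$ with end $z$, the symbol is the largest $i\in\{0,\dots,\lceil\log r\rceil\}$ with $z+2^ih_j\le t_{k+1}$, or "none". An active epoch thus costs $O((D/r)\log\log4r)$ bits.

The *deadline* is the largest value $z+2^ih_j$ learned so far in the epoch, and is initially $t_k$. After reading any new symbols, $A_3$ accepts an arrival if it would be due by the deadline and fewer than $B$ packets have been accepted in the epoch. So $A_3$ is empty at every epoch boundary and fits a buffer of size $B$.

For the survivor in (5), the symbol exists and satisfies $2^ih_j\ge h/4$. If the deadline causes its rejection at queue length $q$, then $t+q+1>z+h/4$, so $q\ge h/4$.

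Hence either $A_3$ accepts $B\ge Y_k/5$ packets in the epoch, or none of these $Y_k$ survivors is $\frac14$-bad. In the latter case, Lemma 3 applied to the packets accepted in this epoch shows that there are at least $Y_k/4$ of them. Therefore $\sum_{k\text{ calm}}Y_k\le5r|A_3|$, and (4) gives $|S|\le38r\max_i|A_i|$.

Bits are read in at most $|S|/(4Br)+O(1)$ epochs, so the rate is $O(D\log\log(4r)/r^2)$.

*Proof of Lemma 1.* Run the construction with $B_0=\lfloor B/3\rfloor$ in place of $B$. This keeps $\lambda\ge2$ and does not increase $m$. Let a subscript $0$ refer to buffer size $B_0$. The packets sent by OPT form a reservation schedule of load at most $B\le4B_0$. By Lemma 4,

$$\mathrm{OPT}\le4\,\mathrm{OPT}_0\le8\,\mathrm{LQD}_0\le304r\,\mathrm{ALG}.$$

Since $\mathrm{LQD}_0\le\mathrm{OPT}\le2\,\mathrm{LQD}$, the rate changes by at most a constant factor. ∎

*Proof of the upper bounds in Theorem 3.* For $2\le R<608$, use Theorem 1 with $\varepsilon=1$. For $R\ge608$, use Lemma 1 with $r=\lfloor R/304\rfloor$. If $c_2$ is large enough, then $R\log R\ge c_2\log2m$ implies both $R\ge608$ and $r\ge1+\log_r2m$. ∎

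## Appendix D: Lower Bounds

Time is now real time, and notation is local to each subsection. We may assume that the algorithm runs feasibly on every tape, by letting it reject a packet whenever it has no feasible decision.

**Lemma 7.** *Let $\sigma$ be drawn from a finite set, and let $Z$ be a function of $\sigma$ and the algorithm's decisions. Suppose $\mathbb E_\sigma e^Z\le1$ for every fixed tape and fixed coins. If the algorithm reads $I$ bits of the oracle's tape, then on that tape $\mathbb EZ\le\ln2\cdot\mathbb EI$.*

*Proof.* Fix the coins. A uniformly random tape agrees with the bits read from the oracle with probability $2^{-I}$, and then produces the same run. Hence $\mathbb E[2^{-I}e^Z]\le1$ on the oracle's tape. Apply Jensen's inequality and average over the coins. ∎

Each input below repeats independent *rounds*, separated by $B+L$ empty slots. Our exponential moment bounds hold conditionally on earlier rounds, so they multiply. We state expectations as averages per round and let the number of rounds grow. This removes the additive constants of Definition 1. We write $I$ for the expected number of bits per round.

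Let $w=\lceil B/N\rceil+L$, so that $\lambda\le w\le3\lambda$. A *burst* delivers at most $B$ packets, at $N$ per slot, at the start of a period of $w$ slots. The algorithm decides on all of them before it sees anything beyond that period.

### D.1 The lower bound in Theorem 3

**The input.** Set

$$\ell=\lceil\log R\rceil+18,\qquad p=\frac1{4\ell},\qquad s=\frac{\ln\ell}8,\qquad n=\left\lfloor\tfrac12\log m\right\rfloor .$$

Choose a power of two $v$ such that $V=pnv$ lies in $[32RB,64RB)$. If $c_1$ is small enough, then $m$ is large and $n\ge256R\ell$, so $B/n\le v\le B$.

Let $h_n$ be the least power of two that is at least $2nw$, and let $h_j=2^{n-j}h_n$. Then $h_1\le6nB/\sqrt m\le v$. Level $j$ has its own $v/h_j$ ports. Together the levels use at most $2v/h_n\le N$ ports.

For $j=1,\dots,n$, a burst brings $h_j$ packets to each port of level $j$. We then draw an independent bit $X_j$ with mean $p$. If $X_j=1$, we insert $h_j$ empty slots.

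Accepting exactly the bursts with $X_j=1$ is feasible. Therefore $\mathbb E\,\mathrm{LQD}\ge V/2$.

**A bound for every schedule.** Suppose a schedule accepts $x_jv$ packets of burst $j$. Define

$$u_i=\sum_{j\le i}\min\big(x_j,\,2^{1-(i-j)}\big)\le4 .$$

Let $i\ge j$ be the first index with $X_i=1$. From the start of burst $j$, the round lasts at most $nw+2h_i$ slots, or at most $nw$ slots if there is no such $i$. So during the round, level $j$ sends at most

$$vnw/h_j+v\min\big(x_j,2^{1-(i-j)}\big)$$

packets, where the second term is absent if $i$ does not exist. The first terms sum to at most $v\le B$. At most $B$ packets remain when the round ends. Thus

$$v\sum_jx_j\le2B+v\sum_iX_iu_i. \tag{6}$$

Applied to LQD's survivors, this gives $\mathbb E\,\mathrm{LQD}\le2B+4V\le5V$.

We need two estimates:

$$\sum_iu_i\le\ell\sum_jx_j+4n2^{-\ell},\qquad\sum_iu_i^2\le24\sum_jx_j. \tag{7}$$

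For the first, bound the minimum by $x_j$ when $i-j<\ell$, and by its other argument otherwise. For the second, put $\omega_g=2^{(1-g)/2}$, so that $u_i\le\sum_{g<i}\omega_g\sqrt{x_{i-g}}$. Then apply Cauchy–Schwarz and $(\sum_{g\ge0}\omega_g)^2<24$.

**The value of a bit.** For a fixed tape, $u_i$ is determined before $X_i$ is seen. For $0\le u\le4$ we have $e^{su}-1\le su+u^2e^{4s}/16$. Conditionally on the past, it follows that

$$\mathbb E\,e^{sX_iu_i}\le\exp\big(psu_i+pe^{4s}u_i^2/16\big).$$

Apply Lemma 7 to $Z=\sum_i\big(sX_iu_i-psu_i-pe^{4s}u_i^2/16\big)$ and use (7):

$$\mathbb E\sum_iX_iu_i\le\Big(p\ell+\frac{3pe^{4s}}{2s}\Big)\mathbb E\sum_jx_j+4pn2^{-\ell}+\frac Is .$$

The coefficient in parentheses equals $\frac14+3/(\sqrt\ell\ln\ell)$, which is at most $\frac12$ because $\ell\ge18$. Substituting into (6),

$$\mathbb E\,\mathrm{ALG}\le4B+8\cdot2^{-\ell}V+\frac{2vI}s\le\frac V{4R}+\frac{2vI}s .$$

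Ratio $R$ requires $\mathbb E\,\mathrm{ALG}\ge V/(2R)$, and rate $\rho$ gives $I\le5\rho V/B$. Hence

$$\rho\ge\frac{sB}{40Rv}\ge\frac{sn}{10240R^2\ell}=\Omega\!\left(\frac{\log m\cdot\log\log4R}{R^2\log R}\right).$$

This completes the proof of Theorem 3. ∎

### D.2 Proof of Theorem 2

**The input.** Fix a large power of two $C$, and set

$$\gamma=1/C,\quad W=2^C,\quad\Gamma=4CW,\quad\varepsilon=\frac{\gamma^2}{6W},\quad n=\lfloor(1-\gamma)\log_\Gamma m\rfloor .$$

We take $m$ large in terms of $C$, so that in particular $n\ge C$. Let $v$ be the largest power of two that is at most $\gamma B/(nW)$. Put $\kappa=\lfloor v/w\rfloor\ge1$ and $H=\lceil B/\kappa\rceil$.

Let $h_n$ be the least power of two that is at least $2C(nWw+2w+2H)$, and let $h_j=\Gamma^{n-j}h_n$. Since $h_n=O_C(n\lambda)$, we have $h_1=O_C(nBm^{-\gamma})\le v$.

Level $j$ has its own $v/h_j$ ports, and there are $\kappa$ further *flood ports*. In total we use at most $3v/w\le N$ ports.

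For $j=1,\dots,n$, draw $Y_j$ uniformly from $\{1,\dots,W\}$. Send $Y_j$ bursts, each with $h_j$ packets for every port of level $j$. Every burst except the last of its level is followed by $h_j$ empty slots.

The round ends with two *floods*. A flood is a burst of $B$ packets, spread evenly over the flood ports and followed by $H$ empty slots.

**LQD.** At most $\gamma B$ packets arrive before the floods. So LQD sends every non-final burst completely before the floods begin.

It also sends at least $B$ packets during each flood. This is clear if it evicts no packet of that flood. Otherwise, just after such an eviction it holds $B$ packets of position at most $H$. These packets and all later arrivals of the flood are due by the flood's end, and each later eviction is matched by an arrival. Therefore

$$2B+v\sum_j(Y_j-1)\le\mathrm{LQD}\le(2+\gamma)B .$$

**The algorithm.** Suppose it accepts $x_{j,i}v$ packets of the $i$-th burst of level $j$. From the start of the last burst of level $j$, the round lasts at most

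$$nWw+2w+2H+2Wh_j/\Gamma\le\gamma h_j$$

slots. So at least $(x_{j,Y_j}-\gamma)v$ packets of that burst remain throughout both floods. From each flood, the algorithm can then accept at most $B+\kappa w-v\sum_j(x_{j,Y_j}-\gamma)$ packets.

Define the cost of level $j$ as

$$f_j=x_{j,Y_j}+\sum_{i<Y_j}(1-x_{j,i})\ge0 .$$

Since $\kappa w\le v\le\gamma nv$, we obtain $\mathrm{LQD}-\mathrm{ALG}\ge v\big(\sum_jf_j-4\gamma n\big)$.

Ratio $1+\varepsilon$ bounds the expectation of the left side by $3\varepsilon B\le\gamma nv$. Hence $\mathbb E\sum_jf_j\le5\gamma n$. Call level $j$ a *success* if $f_j<\frac12$. The expected number of successes is at least $(1-10\gamma)n$.

**The information.** Fix the tape, the coins and all earlier levels. Then $x_{j,i}$ is the same for all values $Y_j\ge i$. For two values $y<y'$ of $Y_j$, the two costs sum to at least $x_{j,y}+(1-x_{j,y})=1$. So at most one of the $W$ values gives a success.

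Writing $\chi_j$ for the indicator of success, we get $\mathbb E\,W^{\chi_j}\le2$ conditionally on the past. Lemma 7 with $Z=\sum_j(\chi_j\ln W-\ln2)$ gives $I\ge(C-11)n$. Therefore

$$\rho\ge\frac{C-11}{2+\gamma}\left\lfloor\frac{(1-\gamma)\log m}{C+\log C+2}\right\rfloor .$$

This exceeds $(\frac12-\eta)\log m$ once $C$ and then $m$ are large enough. ∎

### D.3 Proof of Theorem 4

Let $k=\lfloor m/1000\rfloor$ and $h=\lfloor B/k\rfloor$, so that $kw\le0.003B$. A round uses $k$ pairs of ports and $k$ further ports. It has three stages:

1. In a period of $2w$ slots, each paired port receives $h$ packets, as early as possible.
2. In each pair, one port is independently and uniformly chosen to be *live*, and the other is *dead*. Each live port receives one packet per slot for $h$ slots.
3. A burst brings $h$ packets to each of the further ports.

It is feasible to accept $h-1$ packets for each dead port and all packets of stages 2 and 3. Thus $\mathrm{OPT}\ge3kh-k\ge2.99B$. Also $\mathrm{LQD}\le4B$, since at most $4B$ packets arrive.

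Suppose the algorithm accepts $a_i$ and $a_i'$ packets in stage 1 for the dead and the live port of pair $i$. Then $\sum_i(a_i+a_i')\le B+4kw$. Counting the packets sent during the round and those left at its end,

$$\mathrm{ALG}\le\sum_ia_i+k(h+3w)+kw+B\le2.518B+\tfrac12\sum_i(a_i-a_i').$$

For a fixed tape, the differences $a_i-a_i'$ have fixed magnitudes of at most $h$ and independent uniform signs. Since $\cosh x\le e^{x^2/2}$, Lemma 7 applies to $Z=\sum_i(a_i-a_i')/(4h)-k/32$. It gives

$$\mathbb E\,\mathrm{ALG}\le2.518B+B/16+2hI\ln2\le2.581B+1.4hI .$$

Competitive ratio $1.1$ requires $\mathbb E\,\mathrm{ALG}\ge2.718B$. Hence $I\ge k/11$, and $\rho\ge k/44=\Omega(m)$. ∎
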